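# One Martingale per Model: A Short Regret Analysis of r²Bandit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained regret analysis of r²Bandit, the algorithm of Wu, Wang, Hong and Shi for optimizing clicks and user returns together. Their Theorem 3.1 cannot be proved exactly as printed: we show that it is false when the click parameter is large. We prove it with the printed exploration radii, constants and probability when the norm bounds are at most one and the regularizer and return threshold are at least one. For all other parameters, we prove it with the radii and the bound enlarged by constant factors. The proof needs no burn-in period and includes the confidence bounds whose derivation the original omits. Its only probabilistic tools are Ville's inequality and Hoeffding's lemma.

**KEYWORDS:** Regret analysis; generalized linear bandits; user return time

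## 1 INTRODUCTION

A recommendation affects both whether a user clicks now and how soon the user comes back. The r²Bandit algorithm [1] learns a logistic model for clicks and an exponential model for return times. It combines optimistic predictions from the two, using the observed click rate as a weight. The main theorem of [1] bounds its regret over $N$ rounds by $O(\sqrt N\log N)$ with high probability.

The original proof is difficult to complete. It rests on two confidence bounds, for which the reader is referred to [2], although that work assumes bounded responses and has different radii. It then divides by the estimated click rate, which requires a lower bound on that estimate and hence a burn-in period. It also uses a single-round Hoeffding bound at all rounds at once, and multiplies the probabilities of events that need not be independent.

We replace this route with three observations.

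1. Exponentiating the estimator's first-order condition gives a martingale whose normalizer dominates the squared prediction error. This treats both models together, with no self-normalized vector inequality and no matrix concentration.
2. Optimism gives one linear inequality between the click gap and the return gap. Eliminating one gap or the other, according to the sign of the error in the click rate, removes the burn-in.
3. The regret depends on the click-rate errors only through their sum. Jensen's inequality controls this sum without a union bound over rounds.

We also show that some correction to the original statement is unavoidable.

## 2 RELATED WORK

The closest work is [1], and we know of no later proof of its theorem. Its confidence bounds are modeled on those of Filippi et al. [2], whose radius contains the ratio of the largest to the smallest slope of the mean function. That ratio is absent from [1]. Faury et al. [3] studied its role in logistic bandits, and Dong et al. [4] gave lower bounds for logistic bandits with large parameters. Our counterexample also exploits the saturation of the logistic function.

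A second line of work builds confidence sets by mixing martingales [5, 6]. Lee et al. [7] analyzed the norm-constrained maximum likelihood estimator using a uniform prior and a small ball near the estimate, following Blum and Kalai [8]. We borrow this device. Clerico et al. [9] placed such constructions in a general framework. The ellipsoids in [7] use the likelihood Hessian, which for return times is weighted by the random observations. A further argument would be needed to reach the unweighted matrix of r²Bandit. Our choice of martingale avoids that step, and for clicks it is simply the usual likelihood ratio.

The remaining ideas are also known. Measuring error by the normalizer of an exponential moment follows Zhang [10]. The optimism and determinant arguments are standard [11], and applying Jensen's inequality to exponential moments of dependent sums goes back to Hoeffding [12].

## 3 METHODOLOGY

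We first fix the model, then prove the confidence bounds, and finally bound the regret. We use two classical facts.

- **Ville's inequality [5].** A nonnegative martingale starting at $1$ ever exceeds $a>0$ with probability at most $1/a$.
- **Hoeffding's lemma [12].** If $Y\in[0,1]$, then $\mathbb E e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for all real $\lambda$.

### 3.1 Problem Formulation

Fix $L,M,H,\eta,\tau>0$ and $\delta_1,\delta_2\in(0,1)$. We say that the problem has *unit scale* if $L,M,H\le1$ and $\eta,\tau\ge1$.

In round $i$, the agent chooses $x_i$ from a finite pool $I_i\subset\mathbb R^d$ of vectors of norm at most $L$. It observes a click $C_i$ and a return time $\Delta_i$. Given the past, the pool and $x_i$, the click is Bernoulli with mean $p(x_i)$ and the return time is exponential with rate $e^{x_i^\top\beta^*}$. The probabilities of clicking and of returning within time $\tau$ are
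$$p(x)=\sigma(x^\top\theta^*),\qquad q(x)=1-\exp(-\tau e^{x^\top\beta^*}),$$
where $\sigma(z)=1/(1+e^{-z})$, $\|\theta^*\|\le M$ and $\|\beta^*\|\le H$. As functions of the inner product, $p$ is $1/4$-Lipschitz and $q$ is $1/e$-Lipschitz.

As in [1], every future recommendation is assumed to have the same marginal click probability $\epsilon$. We use this assumption in the form that justifies the application of Hoeffding's inequality there:
$$P(C_i=1\mid C_1,\dots,C_{i-1})=\epsilon.$$

Let $x_i^*$ maximize $p+\epsilon q$ over $I_i$. The regret is
$$\mathbf R(N)=\sum_{i=1}^N\Big(p(x_i^*)-p(x_i)+\epsilon\big(q(x_i^*)-q(x_i)\big)\Big).\tag{1}$$

This is the sum that the proof in [1] bounds. Eq (7) of [1] initially sums the click gaps over $N'\le N$ rounds, and the proof replaces $N'$ by $N$. Here every round yields a click label, as in their Algorithm 1, so $N'=N$. Our bounds also cover the truncated sum whenever that replacement is valid, namely when the omitted gaps have a nonnegative sum.

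### 3.2 The Algorithm and Its Confidence Bounds

Let $\hat\theta_i$ and $\hat\beta_i$ maximize the likelihoods of the first $i-1$ observations. The domain of maximization is not specified in [1], and an unconstrained logistic maximizer need not exist. We therefore maximize over the parameter balls of radii $M$ and $H$.

Write $\hat p_i,\hat q_i$ for the fitted probabilities. Let $\hat\epsilon_i$ be the mean of $C_1,\dots,C_{i-1}$, with $\hat\epsilon_1\in[0,1]$ arbitrary. Put $A_i=\eta I+\sum_{j<i}x_jx_j^\top$ and $\|x\|_A=\sqrt{x^\top Ax}$. The radii of [1] are
$$\alpha_i^\theta=\sqrt{D_i^\theta}+\sqrt\eta M,\qquad \alpha_i^\beta=\sqrt{D_i^\beta}+\sqrt\eta H,\tag{2}$$
where $D_i^\theta=d\ln\frac{\eta+iL}{\delta_1}$ and $D_i^\beta=d\ln\frac{\eta+iL\tau}{\delta_1}$. We assume both are nonnegative, so that the radii are defined. For $\kappa\ge1$, the agent selects an item maximizing
$$U_i(x)=\hat p_i(x)+\hat\epsilon_i\hat q_i(x)+\kappa(\alpha_i^\theta+\hat\epsilon_i\alpha_i^\beta)\|x\|_{A_i^{-1}}.\tag{3}$$
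The original r²Bandit is the case $\kappa=1$.

**Lemma 3.1.** *There is a constant $\kappa_0=\kappa_0(L,M,H,\eta,\tau)\ge1$, equal to $1$ at unit scale, such that with probability at least $1-\frac34\delta_1$, for all $i$ and $x$,*
$$|\hat p_i(x)-p(x)|\le\kappa_0\alpha_i^\theta\|x\|_{A_i^{-1}},\qquad |\hat q_i(x)-q(x)|\le\kappa_0\alpha_i^\beta\|x\|_{A_i^{-1}}.\tag{4}$$

**Proof.** Let $(\phi^*,\hat\phi,S,k,D)$ stand for either $(\theta^*,\hat\theta_i,M,1/4,D_i^\theta)$ or $(\beta^*,\hat\beta_i,H,1/e,D_i^\beta)$. Put
$$n=i-1,\qquad u_j=x_j^\top(\hat\phi-\phi^*),\qquad X=\sum_{j\le n}u_j^2,\qquad B=\max(1,SL).$$
The prediction error is at most $k\|\hat\phi-\phi^*\|_{A_i}\|x\|_{A_i^{-1}}$, and $\|\hat\phi-\phi^*\|_{A_i}^2\le X+4\eta S^2$. Since $4k^2\le1$, it suffices to show
$$k^2X+\eta S^2\le\kappa_0^2\big(\sqrt D+\sqrt\eta S\big)^2.\tag{5}$$

*The martingale.* Let $z_j=x_j^\top\phi^*$, and let $s_j(u)$ be the derivative of the $j$-th log-likelihood at the predictor $z_j+u$. Define
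$$\psi_j(u)=-\ln\mathbb E_j\,e^{us_j(u)},\qquad g_j(u)=us_j(u)+\psi_j(u),$$
where $\mathbb E_j$ conditions on everything before the $j$-th response. Thus $\mathbb E_je^{g_j(u)}=1$. The variable $\xi_j=\Delta_je^{x_j^\top\beta^*}$ is conditionally exponential with mean one, and direct integration gives
$$\begin{array}{lll}
\text{clicks:}& s_j(u)=C_j-\sigma(z_j+u),&\psi_j(u)=\int_0^u y\,\sigma'(z_j+y)\,dy,\\[3pt]
\text{returns:}& s_j(u)=1-\xi_je^u,&\psi_j(u)=\ln(e^{-u}+u).
\end{array}$$

Let $Z_n$ be the average of $\exp\sum_{j\le n}g_j(x_j^\top(\phi-\phi^*))$ over the ball $\|\phi\|\le7S/6$. It is a nonnegative martingale starting at $1$. So is $\prod_{j\le n}\frac12e^{\xi_j/2}$. Set $\ell=\ln(4/\delta_1)$. By Ville's inequality, with probability at least $1-\frac34\delta_1$, for both models and all $n$,
$$\ln Z_n\le\ell,\qquad \sum_{j\le n}\xi_j\le2n\ln2+2\ell.$$
We work on this event.

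*Its value at the estimate.* The first-order condition for $\hat\phi$, in the direction of $\phi^*$, is $\sum_j u_js_j(u_j)\ge0$. Hence
$$\sum_{j\le n}g_j(u_j)\ge\sum_{j\le n}\psi_j(u_j)\ge cX.$$
For clicks we may take $c=\sigma'(B)/2$, since $z_j$ and $z_j+u_j$ lie in $[-B,B]$. For returns we may take $c=\ln(e^{-2B}+2B)/(4B^2)$. Indeed, $e^{-u}+u=1+a(u)u^2$, where $a(u)=\int_0^1(1-y)e^{-yu}dy$ is decreasing. For $|u|\le2B$, concavity in $u^2$ then gives $\psi_j(u)\ge\ln(1+a(2B)u^2)\ge cu^2$.

*Its value near the estimate.* For $|u|\le13B/6$,
$$g_j''(u)\ge-4-K\xi_j,\qquad K=(2+13B/6)e^{13B/6}.$$
For clicks this follows from $g_j''=-\sigma'(z_j+u)$. For returns, $g_j''=\psi_j''-\xi_j(2+u)e^u$ and $\psi_j''\ge-(\psi_j')^2$. Also $|\psi_j'|=|1-e^{-u}|/(e^{-u}+u)\le2$, because the denominator is at least $\max(1,e^{-u}/2)$.

For $0<t\le1/6$, restrict the average defining $Z_n$ to the points $\hat\phi+h$ with $\|h\|\le tS$. They occupy a fraction $(6t/7)^d$ of the volume. For uniform $h$, the quantity $x_j^\top h$ has mean zero and second moment $\|x_j\|^2t^2S^2/(d+2)\le L^2t^2S^2/3$. Jensen's inequality and Taylor's theorem therefore give
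$$cX\le\ell+d\ln\frac7{6t}+\frac{t^2S^2L^2}{6}\Big((4+2K\ln2)n+2K\ell\Big).\tag{6}$$

*General parameters.* Let $n_0=\max\{6,(L\min(1,\tau))^{-2}\}$. If $n<n_0$, then $k^2X\le n_0L^2S^2$. Otherwise $D\ge\frac d2\ln n+\ln(1/\delta_1)$, and taking $t=1/n$ in Eq (6) gives $X=O(D)$. The implied constant depends only on $S$ and $L$. Both cases give Eq (5) for a suitable $\kappa_0$.

*Unit scale.* Put $m=nL$, so that $D\ge d\ln(1+m)+\ln(1/\delta_1)$. To obtain $\kappa_0=1$, it suffices to show $k^2X\le D+2S\sqrt D$.

Suppose $m\le10$. The function $f(m)=\ln(1+m)+2\sqrt{\ln(1+m)}$ is concave, with $f(0)=0$ and $f(10)>5.42>40k^2$. Thus
$$k^2X\le4k^2mS^2\le S^2f(m)\le D+2S\sqrt D.$$

Suppose $m>10$. Since $B=1$, we have $K<37$. Also $c\ge1.4k^2$, because
$$\sigma'(1)/2>0.098>1.4/16,\qquad \tfrac14\ln(2+e^{-2})>0.1896>1.4/e^2.$$
Take $t=11/(6(1+m))$, so that $t^2\le1/36$ and $mt^2\le10/36$. Eq (6) yields
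$$1.4k^2X\le\ln\frac1{\delta_1}+d\ln\frac{28(1+m)}{11}+\frac{S^2(560+74\ell)}{216}.$$
The middle term is at most $1.4d\ln(1+m)$, since $28/11<11^{0.4}$. The last term is at most $4S^2+0.4\ln(1/\delta_1)$. As $D\ge\ln11$, the total is at most $1.4D+4S^2\le1.4(D+2S\sqrt D)$. □

The lemma also holds if the penalty $\frac\eta2\|\phi\|^2$ is subtracted from the log-likelihood on the same ball. The first-order condition then loses at most $\eta S^2/4$. At unit scale this adds at most $\eta S^2/5$ to the bound on $k^2X$, which is absorbed because $4k^2+1/5<1$. Otherwise it is absorbed into $\kappa_0$.

### 3.3 Regret Analysis

Abbreviate
$$\Lambda_N=\sqrt{2dN\ln\Big(\frac{NL}{\eta d}+1\Big)},\qquad T(i_0)=\sum_{i=i_0}^N\frac1{\sqrt{i-1}}.$$
Theorem 3.1 of [1] asserts that, for $\kappa=1$ and with probability at least $(1-\delta_1)(1-\delta_2)$,
$$\mathbf R(N)\le\mathbf R(i'-1)+2\Big(\epsilon\alpha_N^\beta+\frac\epsilon{\tilde\epsilon}\alpha_N^\theta\Big)\Lambda_N+\frac1{\tilde\epsilon}\sqrt{\tfrac12\ln\tfrac2{\delta_2}}\;T(i').\tag{7}$$
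Here $\tilde\epsilon\in(0,\epsilon)$ is their lower bound for the estimated click rate, and $i'=\big\lceil1+\frac{\ln(2/\delta_2)}{2(\epsilon-\tilde\epsilon)^2}\big\rceil$.

Set $\kappa=1$ at unit scale. Otherwise set
$$\kappa=\max\Big\{\kappa_0,\ \sqrt3,\ \sqrt{\tfrac12(1+L^2/\eta)\max(1,L)}\Big\}.$$
This constant does not depend on $d,N,\epsilon,\delta_1$ or $\delta_2$.

**Theorem 3.2.** *Fix $2\le i_0\le N$. With probability at least $(1-\delta_1)(1-\delta_2)$, the policy in Eq (3) satisfies*
$$\mathbf R(N)\le\mathbf R(i_0-1)+2\kappa^2\big(\epsilon\alpha_N^\beta+\alpha_N^\theta\big)\Lambda_N+\frac\kappa\epsilon\sqrt{\tfrac12\ln\tfrac2{\delta_2}}\;T(i_0).\tag{8}$$

**Proof.** Suppose Eq (4) holds. Put $w_i=\|x_i\|_{A_i^{-1}}$ and
$$P_i=p(x_i^*)-p(x_i)-2\kappa\alpha_i^\theta w_i,\qquad Q_i=q(x_i^*)-q(x_i)-2\kappa\alpha_i^\beta w_i.$$
Eq (4) and $U_i(x_i^*)\le U_i(x_i)$ give $P_i+\hat\epsilon_iQ_i\le0$.

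Both $P_i$ and $\epsilon Q_i$ are at most $\kappa/\sqrt3$. This is immediate when $\kappa\ge\sqrt3$. At unit scale it follows from the Lipschitz bounds, which give $P_i\le1/2$, $Q_i\le2/e$ and $\epsilon=\mathbb Ep(x_1)\le3/4$.

If $\hat\epsilon_i\le\epsilon$, eliminate $P_i$ to get $P_i+\epsilon Q_i\le(\epsilon-\hat\epsilon_i)Q_i$. Otherwise eliminate $Q_i$ to get $P_i+\epsilon Q_i\le(1-\epsilon/\hat\epsilon_i)P_i$. In either case, the regret in round $i$ is at most
$$2\kappa(\alpha_i^\theta+\epsilon\alpha_i^\beta)w_i+\frac{\kappa}{\sqrt3\,\epsilon}|\hat\epsilon_i-\epsilon|.\tag{9}$$

To sum the first term, use $\det A_{i+1}=(1+w_i^2)\det A_i$ and $\det A_{N+1}\le(\operatorname{tr}A_{N+1}/d)^d$. Since $w_i^2\le L^2/\eta$ and $y\le(1+y)\ln(1+y)$ for $y\ge0$,
$$\sum_{i=1}^Nw_i^2\le\Big(1+\frac{L^2}\eta\Big)d\ln\Big(1+\frac{NL^2}{\eta d}\Big)\le2\kappa^2d\ln\Big(1+\frac{NL}{\eta d}\Big).$$
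The last step uses $\ln(1+Ly)\le\max(1,L)\ln(1+y)$. Cauchy–Schwarz now gives $\sum_iw_i\le\kappa\Lambda_N$.

To sum the second term, let $Y_i=\sqrt{i-1}\,|\hat\epsilon_i-\epsilon|$. The clicks are independent with mean $\epsilon$, so Hoeffding's lemma gives $\mathbb Ee^{\lambda Y_i}\le2e^{\lambda^2/8}$ for $\lambda>0$. The variable
$$Y=\frac1{T(i_0)}\sum_{i=i_0}^N|\hat\epsilon_i-\epsilon|$$
is a convex combination of the $Y_i$. By Jensen's inequality it satisfies the same moment bound, and Markov's inequality with $\lambda=4y$ gives $P(Y>y)\le2e^{-2y^2}$. Hence $Y\le\sqrt{\frac32\ln(2/\delta_2)}$, except with probability at most $2(\delta_2/2)^3\le\delta_2/4$.

Since the radii increase with $i$, summing Eq (9) proves Eq (8). The failure probability is at most
$$\tfrac34\delta_1+\tfrac14\delta_2\le\max(\delta_1,\delta_2)\le1-(1-\delta_1)(1-\delta_2).\qquad\square$$

At unit scale, taking $i_0=i'$ gives the original bound, Eq (7), because $\tilde\epsilon<\epsilon$. If $N<i'$, that bound is trivial because $\mathbf R$ is nondecreasing. Taking $i_0=2$ instead replaces the burn-in cost by $\mathbf R(1)\le2$. For every choice of parameters, Eq (8) gives the rate $O(\sqrt N\log N)$ claimed in [1].

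## 4 A COUNTEREXAMPLE

This section is not needed for the proof above. It shows why $\kappa=1$ cannot be used for all parameters. Items that are almost always clicked enlarge $A_i$ while revealing little about $\theta^*$, so exploration stops too early.

**Proposition 4.1.** *Let $d=2$, $L=H=\eta=\tau=\kappa=1$, $\delta_1=\delta_2=0.1$ and $\tilde\epsilon=1/2$. As $M\to\infty$ through perfect squares, there are instances satisfying Section 3.1 for which Eq (7), at $N=M^{11}$, holds with probability at most $1/2+o(1)$. The claimed probability is at least $0.81$.*

**Proof.** Let $v=(e_1-e_2)/\sqrt2$, $\theta^*=(M/2,M/2)$ and $\beta^*=v$. Draw the pools independently: $\{0,v\}$ with probability $M^{-4}$, $\{e_1\}$ with probability $M^{-1}$, and $\{e_2\}$ otherwise. Items in the same pool have the same click probability. The assumption on $\epsilon$ therefore holds under every policy, with $\epsilon=1-o(1)$.

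By Chernoff and union bounds, the following hold within the first $N$ rounds with probability $1-o(1)$.

- Every display of $e_1$ or $e_2$ is clicked.
- The pool $\{0,v\}$ occurs at least $M^7/2$ times, but never in the first $2M^{7/2}$ rounds.
- After those initial rounds, the display counts $n_1,n_2$ of $e_1,e_2$ always satisfy $n_1\ge M^{5/2}$ and $n_2\ge Mn_1/2$.

With probability at least $1/2$, the first display of $v$, if there is one, is not clicked. Assume all these events. Consider a round offering $\{0,v\}$ after $v$ has been displayed exactly once.

Ignore the constant likelihood factors contributed by the item $0$. The parameter $(M/4,M/2)$ has likelihood at least $1-Ne^{-M/6}$, whereas $\hat\theta_i$ has likelihood at most $1-\hat p_i(v)$. Thus $\hat p_i(v)=o(1)$. Also $A_i\succeq M^{5/2}I$, so the exploration bonus is $O(M^{-1/4})$. It follows that
$$U_i(v)\le\hat\epsilon_i+o(1),\qquad U_i(0)=\tfrac12+\hat\epsilon_i(1-e^{-1})\ge\hat\epsilon_i+0.13.$$

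Hence $v$ is displayed at most once. Each choice of $0$ costs $\epsilon(e^{-1}-e^{-e})>1/4$, so $\mathbf R(N)\ge(M^7/2-1)/4$. However, $i'=O(1)$, and the right-hand side of Eq (7) is $O(M^{13/2}\sqrt{\ln M})$. □

A ridge penalty $\frac12\|\theta\|^2$ does not rescue the statement. In the round considered above, the penalized estimate satisfies $n_r/(1+e^{\theta_r})=\theta_r+O(1)$ for $r=1,2$. Thus $\theta_r=\ln n_r+O(\ln\ln M)$, so $\theta_2-\theta_1\to\infty$ and again $\hat p_i(v)=o(1)$. The same example defeats Eq (8) for any $\kappa$ that does not depend on $M$.

## 5 CONCLUSION

The regret analysis of r²Bandit reduces to one mixture argument for the two estimators, a two-case use of optimism, and two elementary summations. At unit scale, this proves the theorem of [1] with its printed constants and removes the burn-in. For unrestricted parameters the printed theorem is false, and the same proof establishes it with constant factors in the radii and the bound. We have not determined the largest parameter range in which $\kappa=1$ suffices, and we retain the original assumption of a stationary click rate.
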